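# An exact criterion for positive definiteness of odds ratio working covariances for longitudinal ordinal data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Generalized estimating equations for longitudinal ordinal data are often weighted by a matrix assembled from pairwise odds ratios. This matrix changes with the regression parameter and need not be a covariance matrix. For one global odds ratio per pair of the $m$ occasions, we prove that it is positive definite for all marginal probabilities and all numbers of categories if and only if a single $m\times m$ matrix of Spearman correlations is positive semidefinite. The extreme eigenvalues of that matrix give optimal bounds relative to working independence. When the association depends on repeatable labels and clusters of every size are admitted, the criterion is exact for each fixed number of categories, including binary data. In the same setting, a local odds ratio structure is valid on an open set of margins only if it reduces to a dichotomy of the categories. The results concern second moments and do not assert that a joint distribution exists.

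**Keywords:** longitudinal ordinal data; generalized estimating equations; global odds ratio; local odds ratio; Plackett distribution; positive definiteness

**Mathematics Subject Classification:** 62H20, 62J12, 42A82

## 1. Introduction

Repeated ordinal responses, such as pain scores or disease stages, are commonly analysed by the generalized estimating equations (GEE) of Liang and Zeger [1]. The theory of this method needs a working covariance matrix that is positive definite and well conditioned. For example, Chen and Yin [2], following Wang et al. [3], study the oracle property of penalized GEE for ordinal data. Their condition (C4) gives all subjects one true correlation matrix and one limiting working correlation matrix, both with eigenvalues bounded away from zero and infinity. For categorical responses this is restrictive, because correlations are constrained by the marginal probabilities [4]. With three or more categories, a common true correlation matrix even forces all subjects to have the same linear predictors (Remark 1).

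The usual remedy is to describe association by odds ratios. Lipsitz et al. [5] and Carey et al. [6] did so for binary data. Williamson et al. [7] and Heagerty and Zeger [8] used the global odds ratios of Plackett [9] and Dale [10] for ordinal data. Heagerty and Zeger [11] introduced the lorelogram, which models the log odds ratio as a function of time. Touloumis et al. [12] proposed local odds ratios, and these are the choice suggested in [2]. See [13] for a recent use in penalized GEE.

An odds ratio can be combined with any two margins to give a proper two-way table. This freedom, however, concerns one pair of occasions at a time. Three or more pairwise tables need not fit together [14], and the matrix assembled from them can be indefinite. It also changes with the subject and with every iterate of the regression parameter. Joint distributions with prescribed margins and odds ratios are studied in [15,16], but we know of no characterization of the odds ratios whose working covariance is positive definite at all margins.

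This paper gives such a characterization. Replace each global odds ratio by the Spearman correlation of the corresponding Plackett distribution, and call the resulting matrix $S$. We show that positive semidefiniteness of $S$ is necessary and sufficient for validity at all margins and all numbers of categories. For clusters of unrestricted size, the criterion is already necessary for binary data, which yields a Bochner theorem for lorelograms. In that setting we also classify the valid local odds ratio structures: they are binary structures in disguise. Finally, $S$ determines the worst-case efficiency of working independence.

The closest earlier result is that of Guo and Zhang [17] for pairwise Gaussian variables. There the $l$th canonical correlation is the $l$th power of the first, so the Schur product theorem controls the covariances of all marginal transformations. We follow the same scheme, using a diagonal expansion in the sense of Lancaster [18] (see also [19]). The canonical correlations of the Plackett distribution are not powers of the first one. Our main step, Lemma 2, shows that each is nevertheless a convex combination of such powers, with weights that do not depend on the odds ratio.

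Section 2 defines the working covariances. Section 3 states the results, and Section 4 proves them. Section 5 gives examples.

**Notation:** We write $A\preceq B$ if $B-A$ is positive semidefinite. The extreme eigenvalues of $A$ are $\lambda_{\min}(A)$ and $\lambda_{\max}(A)$. The entrywise product is $A\circ B$, and $A^{\circ h}$ is the entrywise power. A kernel is positive semidefinite if all its finite matrices are. The inner product and norm of $L^2[0,1]$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

## 2. Preliminaries

### 2.1. Generalized estimating equations for ordinal responses

Let $Y_{ij}\in\{1,\dots,q+1\}$ be the response of subject $i=1,\dots,n$ at occasion $j=1,\dots,m$, with covariate vector $x_{ij}$. The cumulative logit model for $\eta_{ijr}=P(Y_{ij}\le r\mid x_{ij})$ is

$$\operatorname{logit}(\eta_{ijr})=\phi_r+x_{ij}^T\delta,\qquad \phi_1<\dots<\phi_q. \tag{2.1}$$

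We call $x_{ij}^T\delta$ the linear predictor. Let $Z_i$ collect the indicators $I(Y_{ij}\le r)$, $r\le q$, and let $\eta_i$ be its mean. Put $\beta=(\phi_1,\dots,\phi_q,\delta^T)^T$ and $D_i=\partial\eta_i/\partial\beta^T$. The GEE with working covariances $V_i$ is

$$\sum_{i=1}^nD_i^TV_i^{-1}(Z_i-\eta_i)=0. \tag{2.2}$$

Using category indicators instead, as in [2], replaces $V_i$ by a congruent matrix and affects none of our results.

**Remark 1.** Let $q\ge2$, $a=e^{\phi_1}$, $b=e^{\phi_2}$ and $w=\exp(x_{ij}^T\delta)$. The squared correlation of $I(Y_{ij}=1)$ and $I(Y_{ij}=2)$ is

$$\frac{a(b-a)w^2}{1+2aw+abw^2},$$

which is strictly increasing in $w$. Hence subjects can share a true correlation matrix only if $x_{ij}^T\delta$ does not depend on $i$.

### 2.2. Odds ratio working covariances

We now drop the index $i$. A *margin* is a probability vector with $q+1$ strictly positive entries. Given margins $\pi_1,\dots,\pi_m$, choose for each $j\ne k$ a two-way table $\Pi_{jk}=\Pi_{kj}^T$ with margins $\pi_j$ and $\pi_k$.

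The working covariance $V$ is an $mq\times mq$ block matrix. Its $(j,k)$ block is the cross-covariance of the cumulative indicators under $\Pi_{jk}$, and its $j$th diagonal block is their covariance under $\pi_j$. The block diagonal part $B$ of $V$ is positive definite and corresponds to working independence.

**Global odds ratios.** Here every $2\times2$ table obtained from $\Pi_{jk}$ by cutting both scales has the same odds ratio $\psi_{jk}=\psi_{kj}\in(0,\infty)$. Equivalently,

$$V_{jr,kc}=C_{\psi_{jk}}(\eta_{jr},\eta_{kc})-\eta_{jr}\eta_{kc}\qquad(j\ne k),$$

where $C_\psi$ is the Plackett copula [9]:

$$C_\psi(u,v)=\frac{1+(\psi-1)(u+v)-\sqrt{\{1+(\psi-1)(u+v)\}^2-4\psi(\psi-1)uv}}{2(\psi-1)}, \tag{2.3}$$

with $C_1(u,v)=uv$. Its Spearman correlation is [20]

$$s(\psi)=12\int_0^1\!\!\int_0^1\{C_\psi(u,v)-uv\}\,du\,dv=\frac{\psi+1}{\psi-1}-\frac{2\psi\log\psi}{(\psi-1)^2}, \tag{2.4}$$

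with $s(1)=0$. The *Spearman matrix* $S$ has entries $S_{jj}=1$ and $S_{jk}=s(\psi_{jk})$.

**Local odds ratios.** Here a positive $(q+1)\times(q+1)$ matrix $L_{jk}=L_{kj}^T$ is given, and $\Pi_{jk}$ has the same cross-ratios as $L_{jk}$. Thus

$$\Pi_{jk}(r,c)=\alpha_r\alpha'_cL_{jk}(r,c)$$

for positive row and column factors. Exactly one such table has the required margins [21]. It depends real-analytically on them, because the mean map of a minimal finite exponential family is analytic with nonsingular Jacobian.

**Labelled structures.** Many models specify association for clusters of any size. Each observation carries a label from a set $\mathcal T$, such as a period, a site or a household. The association of two distinct observations is $\psi_{jk}=\psi(t_j,t_k)$ or $L_{jk}=L_{t_jt_k}$, where $\psi(t,t')=\psi(t',t)$ and $L_{t't}=L_{tt'}^T$. A *cluster* is any finite list of labelled observations, with repeated labels allowed. A single label gives the exchangeable structure.

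## 3. Positive definiteness of odds ratio working covariances

We begin with a fixed number of occasions.

**Theorem 1.** Let $m\ge2$, and let global odds ratios $\psi_{jk}\in(0,\infty)$ be given. The following are equivalent:

(a) $V$ is positive definite for every $q\ge1$ and all margins;

(b) $V$ is positive semidefinite for every $q\ge1$ when all categories are equiprobable;

(c) $S$ is positive semidefinite.

If (c) holds, then for every $q$ and all margins

$$\lambda_{\min}(S)\,B\preceq V\preceq\lambda_{\max}(S)\,B, \tag{3.1}$$

and neither constant can be improved uniformly in $q$. If (c) fails, then $V$ has a negative eigenvalue at equiprobable margins as soon as $q(q+2)|\lambda_{\min}(S)|>m$.

**Remark 2.** Inequality (3.1) supplies the eigenvalue control that (C4) of [2] postulates, relative to $B$. It needs no bound on the covariates, the category probabilities or $q$. Moreover, $s$ maps $(0,\infty)$ bijectively onto $(-1,1)$. The valid structures are therefore parametrized by the correlation matrices with off-diagonal entries in $(-1,1)$.

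For labelled structures it is not necessary to let $q$ grow or to use extreme margins.

**Theorem 2.** Consider a labelled global odds ratio structure. Fix $q\ge1$, thresholds $\phi_1<\dots<\phi_q$ and a nonempty open interval $J$. The following are equivalent:

(a) $V$ is positive definite for every cluster and all margins;

(b) $V$ is positive semidefinite for every cluster whose margins follow (2.1) with linear predictors in $J$;

(c) the kernel $s(\psi(t,t'))$ is positive semidefinite on $\mathcal T$.

**Corollary 1.** Fix $q\ge1$. Let $\psi:(0,\infty)\to(0,\infty)$ be continuous, with a limit $\psi(0+)\in(0,\infty]$, and put $\psi_{jk}=\psi(|t_j-t_k|)$. Then $V$ is positive definite for every finite set of distinct real times and all margins if and only if

$$s(\psi(t))=\int_{[0,\infty)}\cos(\omega t)\,\nu(d\omega),\qquad t>0, \tag{3.2}$$

for a finite nonnegative measure $\nu$.

Local odds ratios behave very differently.

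**Theorem 3.** Consider a labelled local odds ratio structure with $q\ge1$, and fix a nonempty open subset $O$ of the simplex of margins. The following are equivalent:

(a) $V$ is positive definite for every cluster and all margins;

(b) $V$ is positive semidefinite for every cluster with margins in $O$;

(c) there are maps $\chi_t:\{1,\dots,q+1\}\to\{0,1\}$ and a positive symmetric function $\psi$ such that $s(\psi(t,t'))$ is a positive semidefinite kernel and, up to row and column factors,

$$L_{tt'}(r,c)=\psi(t,t')^{\chi_t(r)\chi_{t'}(c)}. \tag{3.3}$$

**Remark 3.** The uniform structure of [12] has $L(r,c)=\theta^{rc}$ for all pairs. If $q\ge2$ and $\theta\ne1$, it is not of the form (3.3). It therefore has indefinite working covariances with margins in any open set, however small. The clusters needed may be large. Common thresholds in (2.1) produce a curve of margins rather than an open set; Example 3 shows that failure can occur there too.

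Our last result concerns (2.2). Put

$$F=\sum_iD_i^TB_i^{-1}D_i,\qquad H=\sum_iD_i^TV_i^{-1}D_i,\qquad M=\sum_iD_i^TB_i^{-1}V_iB_i^{-1}D_i .$$

When $V_i$ is the true covariance, $H^{-1}$ and $F^{-1}MF^{-1}$ are the sandwich covariances of the odds ratio GEE and the independence GEE. Let $X_i$ have rows $x_{ij}^T$, and let $H_{\delta\delta}$ be the block of $H$ belonging to $\delta$.

**Theorem 4.** Assume (2.1) and global odds ratios common to all subjects. Suppose that $S$ is positive definite, with $\kappa=\lambda_{\max}(S)/\lambda_{\min}(S)$, and that $F$ is nonsingular. Then, for any $n$, $q$, $\beta$ and number of covariates:

(1) $F/\lambda_{\max}(S)\preceq H\preceq F/\lambda_{\min}(S)$.

(2) If $\pi_*$ is the largest category probability in the sample, then

$$\frac{1-\kappa\pi_*^2}{3}\sum_iX_i^TS^{-1}X_i\preceq H_{\delta\delta}\preceq\frac13\sum_iX_i^TS^{-1}X_i .$$

(3) We have

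$$H^{-1}\preceq F^{-1}MF^{-1}\preceq\frac{(1+\kappa)^2}{4\kappa}H^{-1}.$$

For each $S$, this factor is the smallest that is valid for all designs, parameters and $q$.

**Remark 4.** By (2), on a fine ordinal scale $H_{\delta\delta}$ is close to the generalized least squares information for error covariance $3S$, whatever the value of $\delta$. In this sense $S$ acts as the common correlation matrix that the indicators themselves cannot have.

## 4. Proof of main results

Let $P_l$ be the Legendre polynomials, with $P_l(1)=1$. The functions $e_l(u)=\sqrt{2l+1}\,P_l(2u-1)$, $l\ge0$, form an orthonormal basis of $L^2[0,1]$. For $-1<\rho<1$ define

$$G_\rho(\xi)=\frac{1-\rho^2}{(1-\rho\xi)^2},\qquad \tau_l(\rho)=\frac12\int_{-1}^1G_\rho(\xi)P_l(\xi)\,d\xi .$$

The function $G_\rho$ is the Cauchy kernel on the two-dimensional sphere [22]. Since $G_\rho/2$ is a probability density on $[-1,1]$, we have $\tau_0=1$ and $|\tau_l|\le1$. We first prove three lemmas.

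**Lemma 1.** Let $(U,U')$ have distribution function $C_\psi$, and put $\rho=(\psi-1)/(\psi+1)$. For $f,g\in L^2[0,1]$,

$$\operatorname{Cov}\{f(U),g(U')\}=\sum_{l\ge1}\tau_l(\rho)\langle f,e_l\rangle\langle g,e_l\rangle .$$

In particular, $\tau_1(\rho)=s(\psi)$.

*Proof.* The case $\rho=0$ is immediate. Otherwise put $x=2u-1$, $y=2v-1$ and

$$R=(1-\rho xy)^2-\rho^2(1-x^2)(1-y^2)>0 .$$

Formula (2.3) becomes $4C_\psi=1+x+y+(1-\sqrt R)/\rho$. Differentiation gives the density $(1-\rho^2)(1-\rho xy)R^{-3/2}$. For $a>|b|$,

$$\frac1\pi\int_0^\pi(a-b\cos\omega)^{-2}d\omega=a(a^2-b^2)^{-3/2}.$$

Hence the density equals

$$\frac1\pi\int_0^\pi G_\rho\Big(xy+\sqrt{(1-x^2)(1-y^2)}\cos\omega\Big)\,d\omega .$$

Since $G_\rho$ is analytic near $[-1,1]$, its expansion $\sum_l(2l+1)\tau_lP_l$ converges uniformly. By the classical product formula, the same average applied to $P_l$ equals $P_l(x)P_l(y)$. The density is therefore $\sum_{l\ge0}\tau_le_l(u)e_l(v)$, with uniform convergence. This proves the expansion, and $f=g=e_1$ gives the last assertion. □

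**Lemma 2.** For every $l\ge1$ there are numbers $g_{l,h}\ge0$, $h\ge l$, with sum one, such that

$$\tau_l(\rho)=\sum_{h\ge l}g_{l,h}\,\tau_1(\rho)^h,\qquad -1<\rho<1. \tag{4.1}$$

*Proof.* *Step 1: change of variable.* Expanding $G_\rho$ gives

$$\tau_l(\rho)=(1-\rho^2)\sum_{h\ge0}\frac{(h+1)\rho^h}{2}\int_{-1}^1\xi^hP_l(\xi)\,d\xi .$$

The integral vanishes for $h<l$ and is positive for $h=l$. Thus $\tau_l$ is analytic and has a zero of order $l$ at the origin, with positive leading coefficient. In particular,

$$\tau_1(\rho)=\sum_{h\ \mathrm{odd}}\frac{2\rho^h}{h(h+2)}=\frac23\rho+\frac2{15}\rho^3+\cdots . \tag{4.2}$$

As $\rho\uparrow1$, the density $G_\rho/2$ concentrates at $1$, so $\tau_l(\rho)\to1$.

By (4.2), $\sigma=\tau_1(\rho)$ is an increasing analytic diffeomorphism of $(-1,1)$. Hence $g_l=\tau_l\circ\tau_1^{-1}$ is real-analytic on $(-1,1)$. Near zero it has an expansion $g_l(\sigma)=\sum_{h\ge l}g_{l,h}\sigma^h$ with $g_{l,l}>0$.

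*Step 2: a linear equation for $g_l$.* For $0<\rho<1$ put $z=1/\rho$, so that $G_\rho=(z^2-1)(z-\xi)^{-2}$. Then

$$(z^2-1)\,\partial_z^2G_\rho=-\partial_\xi\{(1-\xi^2)\partial_\xi G_\rho\},$$

because both sides equal $(z^2-1)(4z\xi+2\xi^2-6)(z-\xi)^{-4}$. Multiply by $P_l$, integrate by parts twice, and use Legendre's equation. With dots denoting derivatives in $z$, we obtain

$$(z^2-1)\ddot\tau_l=l(l+1)\tau_l,\qquad\text{and in particular}\qquad(z^2-1)\ddot\sigma=2\sigma . \tag{4.3}$$

Define

$$A(\sigma)=(z^2-1)\dot\sigma^2=\rho^2(1-\rho^2)\Big(\frac{d\tau_1}{d\rho}\Big)^2 .$$

The last expression makes $A$ analytic on $(-1,1)$. With primes denoting derivatives in $\sigma$, the chain rule and (4.3) give

$$A\,g_l''+2\sigma g_l'=l(l+1)g_l . \tag{4.4}$$

By (4.2), $A/\sigma^2=1-\rho^2/5+O(\rho^4)$. Near zero we can therefore write

$$A(\sigma)=\sigma^2\Big(1-\sum_{h\ge2}b_h\sigma^h\Big),\qquad b_2=\frac9{20}. \tag{4.5}$$

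*Step 3: a nonlinear equation for $A$.* Differentiating $A=(z^2-1)\dot\sigma^2$ and using (4.3), we find

$$A'=2z\dot\sigma+4\sigma,\qquad A''=6+\frac{2z\ddot\sigma}{\dot\sigma}=6+\frac{4\sigma z\dot\sigma}{A}.$$

Eliminating $z\dot\sigma$ yields

$$A\,(A''-6)=2\sigma A'-8\sigma^2 . \tag{4.6}$$

Equations (4.4) and (4.6) hold on $(0,1)$, and hence on $(-1,1)$ by analyticity.

*Step 4: signs of the coefficients.* Substitute (4.5) in (4.6) and divide by $\sigma^2$:

$$\Big(1-\sum_hb_h\sigma^h\Big)\Big(4+\sum_h(h+1)(h+2)b_h\sigma^h\Big)=4+2\sum_h(h+2)b_h\sigma^h .$$

Comparing coefficients gives

$$(h-2)(h+3)\,b_h=\sum_{k=2}^{h-2}(k+1)(k+2)\,b_kb_{h-k},\qquad h\ge3 .$$

Since $b_2>0$, induction shows that every $b_h$ is nonnegative. Similarly, (4.4) gives

$$\{h(h+1)-l(l+1)\}\,g_{l,h}=\sum_{k=l}^{h-2}k(k-1)\,g_{l,k}\,b_{h-k},\qquad h>l .$$

Since $g_{l,l}>0$, every $g_{l,h}$ is nonnegative.

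*Step 5: convergence.* By Pringsheim's theorem, a power series with nonnegative coefficients and finite positive radius of convergence is singular at the positive endpoint of its interval of convergence. Since $g_l$ is analytic at every point of $[0,1)$, its series has radius at least one. The identity theorem now gives (4.1). Letting $\rho\uparrow1$, monotone convergence gives $\sum_hg_{l,h}=1$. □

The next lemma combines replication with the known principle that positivity of an analytic kernel propagates from an open set (see, for example, [23]). We include a proof.

**Lemma 3.** Let $\Omega\subset\mathbb R^d$ be open and convex, and let $O\subset\Omega$ be nonempty and open. For $t,t'\in\mathcal T$, let $K_{tt'}(x,y)=K_{t't}(y,x)^T$ be square matrices of one size that are real-analytic on $\Omega\times\Omega$. Let $B(x)$ be symmetric matrices of the same size.

Suppose that, for every finite list $(t_j,x_j)$ in $\mathcal T\times O$, the matrix with diagonal blocks $B(x_j)$ and off-diagonal blocks $K_{t_jt_k}(x_j,x_k)$ is positive semidefinite. Then

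$$\sum_{j,k}a_j^TK_{t_jt_k}(x_j,x_k)a_k\ge0 \tag{4.7}$$

for every finite list in $\mathcal T\times\Omega$ and all real vectors $a_j$. If $O=\Omega$, analyticity is not needed.

*Proof.* First let all $x_j$ lie in $O$. Repeat each item $N$ times, with coefficient $a_j/N$. The resulting quadratic form is nonnegative and differs from the left side of (4.7) by a constant times $1/N$. Letting $N\to\infty$ proves (4.7) on $O$.

Now fix any list in $\mathcal T\times\Omega$. Choose a compact convex set $\Gamma\subset\Omega$ containing the $x_j$ and an open ball $O'\subset O$. For a sufficiently small convex, conjugation-invariant neighbourhood $W$ of $\Gamma$ in $\mathbb C^d$, each function $k_{jk}=a_j^TK_{t_jt_k}a_k$ extends to a bounded holomorphic function on $W\times W$.

A holomorphic function on $W$ that vanishes on $O'$ is zero. Thus evaluations at points of $O'$ span a dense subspace of the dual of the Hilbert space of square integrable holomorphic functions on $W$. For each $\varepsilon>0$, there are consequently finitely supported measures $\nu_j$ on $O'$ such that

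$$\Big|f(x_j)-\int f\,d\nu_j\Big|\le\varepsilon\sup_W|f| \tag{4.8}$$

for every bounded holomorphic $f$. Applying (4.8) also to $\overline{f(\bar z)}$ shows that $\nu_j$ may be replaced by its real part.

By the first paragraph, $\sum_{j,k}\iint k_{jk}\,d\nu_j\,d\nu_k\ge0$. Applying (4.8) in each variable shows that the $(j,k)$ term differs from $k_{jk}(x_j,x_k)$ by at most $(2\varepsilon+\varepsilon^2)\sup|k_{jk}|$. Let $\varepsilon\to0$. □

**Proof of Theorem 1.** To a vector $a=(a_{jr})\in\mathbb R^{mq}$ associate the functions

$$f_j(u)=\sum_{r=1}^qa_{jr}\{I(u\le\eta_{jr})-\eta_{jr}\}.$$

These are exactly the centred step functions with jumps at the cumulative probabilities. Let $\hat f_l\in\mathbb R^m$ have entries $\langle f_j,e_l\rangle$. Let $\Lambda_l$ have unit diagonal and off-diagonal entries $\tau_l\{(\psi_{jk}-1)/(\psi_{jk}+1)\}$, so that $\Lambda_1=S$.

Apply Lemma 1 to each off-diagonal block and Parseval's identity to each diagonal block. This gives

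$$a^TVa=\sum_{l\ge1}\hat f_l^T\Lambda_l\hat f_l,\qquad a^TBa=\sum_{l\ge1}\hat f_l^T\hat f_l . \tag{4.9}$$

No joint distribution is used here. By Lemma 2,

$$\Lambda_l=\sum_{h\ge l}g_{l,h}S^{\circ h}. \tag{4.10}$$

This holds on the diagonal too, because the weights sum to one.

Assume (c). By the Schur product theorem, $S^{\circ(h-1)}$ is positive semidefinite with unit diagonal. Hence

$$S^{\circ h}-\lambda_{\min}(S)I=\{S-\lambda_{\min}(S)I\}\circ S^{\circ(h-1)}\succeq0 .$$

Likewise $S^{\circ h}\preceq\lambda_{\max}(S)I$. By (4.10),

$$\lambda_{\min}(S)I\preceq\Lambda_l\preceq\lambda_{\max}(S)I,\qquad l\ge1, \tag{4.11}$$

and (3.1) follows from (4.9).

To prove (a) even when $S$ is singular, note that the off-diagonal entries of $\Lambda_l$ are bounded in absolute value by $\max_{j\ne k}|S_{jk}|^l$. Thus $\Lambda_l$ is positive definite for all large $l$. If $a\ne0$, some $f_j$ is a nonconstant step function and so is not a polynomial. Then $\hat f_l\ne0$ for infinitely many $l$, and (4.9) is strictly positive. Hence (c) implies (a). Clearly (a) implies (b).

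For the remaining claims, take equiprobable categories and put $\varepsilon=(q+1)^{-2}$. Let $\bar e$ be the orthogonal projection of $e_1$ on the corresponding step functions. Then $\|e_1-\bar e\|^2=\varepsilon$, so

$$\|\bar e\|^2=\langle\bar e,e_1\rangle=1-\varepsilon,\qquad\sum_{l\ge2}\langle\bar e,e_l\rangle^2=\varepsilon(1-\varepsilon).$$

For a unit vector $v\in\mathbb R^m$, choose $f_j=v_j\bar e$. Whether or not (c) holds, $|v^T\Lambda_lv|\le m$. Hence (4.9) gives

$$\Big|\frac{a^TVa}{a^TBa}-(1-\varepsilon)v^TSv\Big|\le\varepsilon m . \tag{4.12}$$

Taking extreme eigenvectors and letting $q\to\infty$ proves that both constants in (3.1) are optimal. If $\lambda_{\min}(S)<0$, the ratio in (4.12) is negative for its eigenvector whenever $(1-\varepsilon)|\lambda_{\min}(S)|>\varepsilon m$. This is the stated condition on $q$, and it shows that (b) implies (c). □

**Proof of Theorem 2.** Under (c), the Spearman matrix of a cluster is the sum of the positive semidefinite matrix $[s(\psi(t_j,t_k))]$ and a positive diagonal matrix. Theorem 1 gives (a), which implies (b).

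Assume (b), and retain only the first cumulative indicator of each observation. Its mean ranges over an open subinterval of $(0,1)$. The functions

$$K_{tt'}(u,v)=C_{\psi(t,t')}(u,v)-uv \tag{4.13}$$

are analytic on $(0,1)^2$, since $R>0$ in Lemma 1. By Lemma 3 they form a positive semidefinite kernel on $\mathcal T\times(0,1)$.

Given labels $t_j$ and real numbers $v_j$, place the coefficient $v_j/N$ at each point $(t_j,h/(N+1))$, $h=1,\dots,N$. By (2.4), the quadratic form tends to $\frac1{12}\sum_{j,k}v_jv_k\,s(\psi(t_j,t_k))$. This proves (c). □

**Proof of Corollary 1.** If (3.2) holds, then $\nu$ has mass at most one. Every Spearman matrix is then a positive semidefinite matrix plus a nonnegative multiple of $I$, so Theorem 1 applies.

Conversely, set $\psi(0)=\psi(0+)$, $C_\infty(u,v)=\min(u,v)$ and $s(\infty)=1$. These are the continuous extensions, and the integral formula in (2.4) remains true. Letting times merge shows that $V$ is positive semidefinite for repeated times too. Apply Lemma 3 to (4.13) with $O=\Omega=(0,1)$, and take Riemann sums as above. It follows that the continuous even function $s(\psi(|t|))$ is positive definite. Bochner's theorem gives (3.2). □

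**Proof of Theorem 3.** *Proof that (c) implies (a).* Write $\chi_j=\chi_{t_j}(Y_j)$. Under (3.3), $Y_j$ and $Y_k$ are conditionally independent given $(\chi_j,\chi_k)$, and the conditional law of $Y_j$ depends only on $\chi_j$. When both are nonconstant, $\chi_j$ and $\chi_k$ have odds ratio $\psi(t_j,t_k)$.

For functions $f_j$ of the responses, the quadratic form of $V$ is therefore the sum of two terms. The first is

$$\sum_jE\operatorname{Var}\{f_j(Y_j)\mid\chi_j\}.$$

The second is the binary working quadratic form of the functions $E\{f_j(Y_j)\mid\chi_j\}$, where constant $\chi_j$ are omitted. Both terms are nonnegative, by Theorem 2. They vanish together only if all $f_j$ are constant. This proves (a), which implies (b).

*Proof that (b) implies (c).* By Lemma 3, the cross-covariances of the pairwise tables form a positive semidefinite kernel on all labels and all margins.

For ordered pairs of distinct categories $e=(r,r')$ and $e'=(c,c')$, put

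$$\Theta(t,e;t',e')=\frac14\log\frac{L_{tt'}(r,c)L_{tt'}(r',c')}{L_{tt'}(r,c')L_{tt'}(r',c)} .$$

To $e$ attach the test function $I(Y=r)-I(Y=r')$, together with margins tending to mass $1/2$ on each of $r$ and $r'$. Do the same for $e'$.

Any limit of the pairwise tables is a $2\times2$ table with diagonal entries $p$ and off-diagonal entries $1/2-p$, where $p^2=\exp(4\Theta)(1/2-p)^2$. The covariance of the test functions thus tends to $4p-1=\tanh\Theta$. Consequently,

$$\tanh\Theta\ \text{ is a positive semidefinite kernel on the pairs }(t,e). \tag{4.14}$$

Call two categories *equivalent for $t$* if the corresponding rows of $L_{tt'}$ are proportional for every $t'$. A zero diagonal entry in (4.14) forces its whole row to vanish. Hence $\Theta(t,e;t,e)>0$ whenever the categories in $e$ are inequivalent.

We claim that each label has at most two equivalence classes. Otherwise choose pairwise inequivalent $r_1,r_2,r_3$, and consider the pairs $(r_2,r_3)$, $(r_3,r_1)$ and $(r_1,r_2)$. Their matrix $\Theta$ is symmetric with zero row sums, so it has the form

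$$\begin{pmatrix}y+z&-z&-y\\-z&x+z&-x\\-y&-x&x+y\end{pmatrix}.$$

The diagonal is positive. After relabelling we may assume $x\le\min(y,z)$, and then $y,z>0$.

Let $T$ be the entrywise hyperbolic tangent of this matrix. Write $\bar x,\bar y,\bar z$ for $\tanh x,\tanh y,\tanh z$, and take $v=(1+\bar y\bar z,1,1)^T$. The addition formula for $\tanh$ gives

$$\begin{aligned}
v^TTv&=-(1+\bar y\bar z)(\bar y+\bar z)+\tanh(x+z)+\tanh(x+y)-2\bar x\\
&=-\bar y\bar z(\bar y+\bar z)-\bar x\bar z\tanh(x+z)-\bar x\bar y\tanh(x+y).
\end{aligned}$$

This is negative if $x\ge0$. If $x<0$, then $|\bar x|<\min(\bar y,\bar z)$, $0<\tanh(x+z)<\bar z$ and $0<\tanh(x+y)<\bar y$. The last two terms then sum to less than $\bar y\bar z^2+\bar z\bar y^2$, so again $v^TTv<0$. This contradicts (4.14) and proves the claim.

Let $\chi_t$ indicate one of the two classes, with $\chi_t=0$ if there is only one class. Up to row and column factors, $L_{tt'}(r,c)$ depends only on $\chi_t(r)$ and $\chi_{t'}(c)$. This gives (3.3), where $\psi(t,t')$ is the cross-ratio of the classes. We set $\psi(t,t')=1$ if either label has one class.

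For labels with two classes, the covariance of the class indicators is (4.13), with arbitrary $u,v\in(0,1)$. This kernel is positive semidefinite, so Riemann sums show that $s(\psi(t,t'))$ is too. The other labels contribute zero rows. Thus (c) holds. □

**Proof of Theorem 4.** Part (1) follows by inverting (3.1).

*Proof of (2).* Fix a subject and a direction $c$ for $\delta$, and put $w=X_ic$. The derivative of the mean in this direction is the vector $d$ with entries $d_{jr}=w_j\eta_{jr}(1-\eta_{jr})$. Since $\int_0^\eta e_1=-\sqrt3\,\eta(1-\eta)$, we have

$$a^Td=-w^T\hat f_1/\sqrt3$$

in the notation of (4.9). For centred square integrable $f=(f_j)$, put $Q(f)=\sum_l\hat f_l^T\Lambda_l\hat f_l$, and let $f_j^*=-(S^{-1}w)_je_1/\sqrt3$. Completing the square gives

$$d^TV^{-1}d=\max_a(2a^Td-a^TVa)=\frac13w^TS^{-1}w-\min_fQ(f-f^*).$$

The minimum is over the step functions associated with vectors $a$. It is nonnegative, which proves the upper bound.

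The squared distance from $e_1$ to the step functions at occasion $j$ is $\sum_r\pi_{jr}^3\le\pi_*^2$. Taking each $f_j$ to be the projection of $f_j^*$ and using (4.11), we bound the minimum by

$$\frac{\lambda_{\max}(S)\pi_*^2}{3}\,w^TS^{-2}w\le\frac{\kappa\pi_*^2}{3}\,w^TS^{-1}w .$$

Summing over subjects proves (2).

*Proof of (3).* We use the matrix Cauchy and Kantorovich inequalities [24]. If a positive definite matrix $A$ has condition number at most $\kappa$ and $E^TE=I$, then

$$(E^TA^{-1}E)^{-1}\preceq E^TAE\preceq\frac{(1+\kappa)^2}{4\kappa}(E^TA^{-1}E)^{-1}.$$

Take $A$ block diagonal with blocks $B_i^{-1/2}V_iB_i^{-1/2}$, and form $E$ by stacking the matrices $B_i^{-1/2}D_iF^{-1/2}$. By (3.1), this gives the stated inequalities.

For sharpness, take two subjects with a scalar covariate whose vectors of values are $w$ and $-w$. Take $\delta=0$ and equiprobable categories. The cross terms between $\delta$ and the thresholds then cancel in $F$, $H$ and $M$. The vector $B^{-1}d$ maximizes $2a^Td-a^TBa$, so it corresponds to $f_j=-w_j\bar e/\sqrt3$. By (4.12) and part (2), as $q\to\infty$,

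$$F_{\delta\delta}\to\tfrac23w^Tw,\qquad M_{\delta\delta}\to\tfrac23w^TSw,\qquad H_{\delta\delta}\to\tfrac23w^TS^{-1}w .$$

The ratio of the two sandwich variances tends to $(w^TSw)(w^TS^{-1}w)/(w^Tw)^2$. This equals $(1+\kappa)^2/(4\kappa)$ when $w$ is the sum of orthonormal eigenvectors for the two extreme eigenvalues. □

## 5. Numerical illustrations

The values in this section are computed from the formulas above, without simulation.

**Example 1 (exchangeable association).** The eigenvalues of $S$ are $1-s(\psi)$ and $1+(m-1)s(\psi)$. Thus $V$ is positive definite for all $q$ and all margins exactly when $s(\psi)\ge-1/(m-1)$. This includes every $\psi\ge1$. Table 1 takes $m=4$, the cluster size used in [2].

**Table 1.** Optimal constants in (3.1) and worst-case relative efficiency of working independence ($m=4$).

| $\psi$ | $s(\psi)$ | $\lambda_{\min}(S)$ | $\lambda_{\max}(S)$ | $4\kappa/(1+\kappa)^2$ |
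|---|---|---|---|---|
| 2 | 0.227 | 0.773 | 1.682 | 0.86 |
| 5 | 0.494 | 0.506 | 2.482 | 0.56 |
| 10 | 0.654 | 0.346 | 2.961 | 0.37 |
| 25 | 0.804 | 0.196 | 3.412 | 0.21 |

**Example 2 (lorelograms).** Let $\psi(t)=1+\gamma t^{-\alpha}$ with $\gamma,\alpha>0$. Then $\rho(t)=(1+2t^\alpha/\gamma)^{-1}$. For $\alpha\le2$ this is a mixture of stable characteristic functions, so (4.2) shows that (3.2) holds.

On the other hand, $1-s(\psi)\sim2(\log\psi)/\psi$ as $\psi\to\infty$. For $\alpha>2$ this gives $1-s(\psi(t))=o(t^2)$, which is impossible for a nonconstant characteristic function. The model is therefore valid for all sets of times exactly when $\alpha\le2$. The same argument shows that the serial pattern $\psi(t)=\gamma^{1/t}$ of [25] fails for some times and margins, for every $\gamma>1$.

**Example 3 (uniform local odds ratios).** Failure can occur with three occasions. Take five categories and $\theta=3$. Let the first margin approach equal masses on categories 1 and 5, and let the other two approach equal masses on categories 1 and 2. The working correlations of the first indicators tend to $0.8$, $0.8$ and $2-\sqrt3$. Their matrix has negative determinant, since $3-\sqrt3<2(0.8)^2$.

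Failure can also occur within (2.1), for every $\theta\ne1$. Take $q=3$ and thresholds $(-N,0,1/N)$. As $N\to\infty$, the linear predictors $N$ and $0$ give equal masses on $\{1,2\}$ and $\{2,4\}$, respectively. With $b=\frac14\log\theta$, the corresponding $2\times2$ matrix $\tanh\Theta$ has determinant

$$\tanh b\,\tanh4b-\tanh^22b=2\tanh b\,\tanh2b\Big(\frac1{1+\tanh^22b}-\frac1{1+\tanh^2b}\Big)<0 .$$

Fix $N$ sufficiently large and apply Lemma 3 on the axis of linear predictors. For these thresholds, every open interval contains the linear predictors of some cluster with indefinite $V$.

**Remark 5.** Positive definiteness is what (2.2) requires of a weight matrix, but it is weaker than the existence of a joint distribution. For $m=3$ and exchangeable $\psi=1/5$, we have $s(\psi)\approx-0.494$, so $V$ is positive definite for all margins. Three balanced binary responses would nevertheless agree pairwise with probability $1/(1+\sqrt5)<1/3$. This is impossible, because some pair must always agree. Also, when both $m$ and $q$ are fixed, Theorem 1 gives a sufficient condition and the necessary condition $\lambda_{\min}(S)\ge-m/\{q(q+2)\}$. We do not claim an exact criterion in that case.

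## References

1. K. Y. Liang, S. L. Zeger, Longitudinal data analysis using generalized linear models, *Biometrika*, **73** (1986), 13–22.
2. X. B. Chen, J. L. Yin, Simultaneous variable selection and estimation for longitudinal ordinal data with a diverging number of covariates, *AIMS Math.*, **7** (2022), 7199–7211.
3. L. Wang, J. Zhou, A. Qu, Penalized generalized estimating equations for high-dimensional longitudinal data analysis, *Biometrics*, **68** (2012), 353–360.
4. N. R. Chaganty, H. Joe, Range of correlation matrices for dependent Bernoulli random variables, *Biometrika*, **93** (2006), 197–206.
5. S. R. Lipsitz, N. M. Laird, D. P. Harrington, Generalized estimating equations for correlated binary data: using the odds ratio as a measure of association, *Biometrika*, **78** (1991), 153–160.
6. V. Carey, S. L. Zeger, P. Diggle, Modelling multivariate binary data with alternating logistic regressions, *Biometrika*, **80** (1993), 517–526.
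7. J. M. Williamson, K. Kim, S. R. Lipsitz, Analyzing bivariate ordinal data using a global odds ratio, *J. Am. Stat. Assoc.*, **90** (1995), 1432–1437.
8. P. J. Heagerty, S. L. Zeger, Marginal regression models for clustered ordinal measurements, *J. Am. Stat. Assoc.*, **91** (1996), 1024–1036.
9. R. L. Plackett, A class of bivariate distributions, *J. Am. Stat. Assoc.*, **60** (1965), 516–522.
10. J. R. Dale, Global cross-ratio models for bivariate, discrete, ordered responses, *Biometrics*, **42** (1986), 909–917.
11. P. J. Heagerty, S. L. Zeger, Lorelogram: a regression approach to exploring dependence in longitudinal categorical responses, *J. Am. Stat. Assoc.*, **93** (1998), 150–162.
12. A. Touloumis, A. Agresti, M. Kateri, GEE for multinomial responses using a local odds ratios parameterization, *Biometrics*, **69** (2013), 633–640.
13. A. Touloumis, Jeffreys-type penalized GEE for correlated binary data with an odds-ratio parameterization, arXiv:2606.16058, 2026.
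14. W. P. Bergsma, T. Rudas, Marginal models for categorical data, *Ann. Stat.*, **30** (2002), 140–159.
15. G. Molenberghs, E. Lesaffre, Marginal modeling of correlated ordinal data using a multivariate Plackett distribution, *J. Am. Stat. Assoc.*, **89** (1994), 633–644.
16. R. Fontana, E. Perrone, F. Rapallo, Characterization of multi-way binary tables with uniform margins and fixed correlations, arXiv:2601.07369, 2026.
17. Z. Guo, C. H. Zhang, Extreme eigenvalues of nonlinear correlation matrices with applications to additive models, *Stoch. Proc. Appl.*, **150** (2022), 1037–1058.
18. H. O. Lancaster, The structure of bivariate distributions, *Ann. Math. Stat.*, **29** (1958), 719–736.
19. A. E. Koudou, Y. I. Ngounou Bakam, D. Pommeret, Lancaster copulas, arXiv:2607.01558, 2026.
20. K. V. Mardia, Some contributions to contingency-type bivariate distributions, *Biometrika*, **54** (1967), 235–249.
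21. R. Sinkhorn, Diagonal equivalence to matrices with prescribed row and column sums, *Am. Math. Mon.*, **74** (1967), 402–405.
22. S. Kato, P. McCullagh, Möbius transformation and a Cauchy family on the sphere, arXiv:1510.07679.
23. K. H. Neeb, G. Ólafsson, Reflection positivity and conformal symmetry, *J. Funct. Anal.*, **266** (2014), 2174–2224.
24. A. W. Marshall, I. Olkin, Matrix versions of the Cauchy and Kantorovich inequalities, *Aequationes Math.*, **40** (1990), 89–93.
25. G. M. Fitzmaurice, S. R. Lipsitz, A model for binary time series data with serial odds ratio patterns, *Appl. Stat.*, **44** (1995), 51–61.
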